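\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks[2]

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\TSC}{\mathrm{TSC}}
\newcommand{\UB}{\mathrm{UB}}

\begin{document}

\title{\huge{A Short Proof of the Optimal Probability Allocation for Leaky Private Information Retrieval}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider leaky private information retrieval of one of $K\geq 2$ messages from $N\geq 2$ replicated, non-colluding servers under pure differential privacy. Zhao, Huang, Tian, and Sprintson found the best probability allocation for the Tian--Sun--Chen (TSC) code, and deduced that its leakage ratio exponent is $O(\log K)$ when $N$ and the download cost $D>1$ are fixed. Their proof reduces a linear program by symmetry and then solves its KKT conditions. We replace both steps by one induction on the Hamming weight of the random key: erasing a nonzero key symbol, while changing the requested message, raises the probability of the key by at most a factor $e^{\epsilon}$. In a separate argument, we show that the same download cost is optimal among all one-round, zero-error codes in which the query determines the answer length.
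\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor1995}, a user downloads one of $K$ messages replicated on $N$ servers, and no single server may learn which one. Sun and Jafar \cite{Sun2017} determined the least download cost, and Tian, Sun, and Chen \cite{Tian2019} attained it with a code of message length $N-1$, now called the TSC code.

The download can be reduced if the servers are allowed to learn a little. The leakage has been quantified by maximal leakage and mutual information \cite{Zhou2020,Lin2022,Huang2024}, and by differential privacy (DP) \cite{Toledo2016,Samy2019,Samy2021}. In the last setting, known as leaky PIR (L-PIR), a change of the requested message may change the probability of a query by a factor of at most $e^{\epsilon}$. For fixed $N$ and a fixed download cost, the scheme of Samy et al.\ \cite{Samy2019,Samy2021} needs $\epsilon=\Theta(K)$. Zhao et al.\ \cite{Zhao2025} lowered this to $O(\log K)$ by finding the optimal distribution of the random key in the TSC code. Their proof has two stages. An averaging and counting argument reduces the full linear program to one with $K$ variables, and explicit dual variables then certify a solution of the smaller program. Huangfu and Bai \cite{Huangfu2026} extended the construction to users with side information, and list the cost in \cite{Zhao2025} as the best known upper bound for L-PIR.

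In this work, we prove the theorems of \cite{Zhao2025} directly, with no symmetry reduction, no counting of weight classes, and no duality. A server cannot tell whether a nonzero symbol of its query belongs to the key or selects a symbol of the requested message. Hence every key is at least $e^{-\epsilon}$ times as likely as a key of smaller weight, used for a \emph{different} message. Iterating this inequality and summing over the keys gives the optimal cost. The argument is in Section~\ref{sec:proof2}. Section~\ref{sec:proof3}, which is not needed for it, adds a matching converse for general codes in the model of Section~\ref{sec:prelim}. To our knowledge, such a converse was not previously known.

The optimal allocation is due to \cite{Zhao2025}, and several of our ingredients also have precedents. Chaining a DP inequality along paths of a Hamming graph, and then using that probabilities sum to one, is a known technique; see Alvim et al.\ \cite{Alvim2011}. Here the constraint compares two requests at one query, so the chain must change the request as it proceeds. The optimal key symbols are independent and follow the law of randomized response \cite{Warner1965}, and biased query symbols were used for PIR by Toledo et al.\ \cite{Toledo2016}. Our general converse uses the decoding inequality of \cite{Sun2017}. The converses in \cite{Samy2021} and, for graph-based storage, in \cite{Seshadri2026} apply the DP constraint to conditional entropies of an answer, whereas we apply it to their differences. Finally, Patel et al.\ \cite{Patel2019} found a logarithmic threshold for $\epsilon$ in a different model, which counts server operations on uncoded blocks.

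\section{Preliminaries}
\label{sec:prelim}

\subsection{The PIR Coding Problem}

Let $N,K\geq 2$, and write $[a:b]=\{a,\ldots,b\}$. Every server holds the independent messages $W_1,\ldots,W_K$, each uniform on $\Xc^L$ for a finite alphabet $\Xc$. We write $W_S=(W_m)_{m\in S}$. Entropies are taken to base $|\Xc|$, and $\log$ is the natural logarithm.

To request $W_k$, the user draws a key $F^*$ from a finite set, independently of the messages. Its distribution $\Pb_k$ may depend on $k$. Server $n$ receives the query $Q_n^{[k]}=\phi_n(k,F^*)$. Its answer to a query $q$ is $A_n^{(q)}=\varphi_n(q,W_{[1:K]})$, a string over $\Xc$ whose length $\ell_n^{(q)}$ is determined by $n$ and $q$. Let $A_n^{[k]}$ and $\ell_n^{[k]}$ be the answer and its length for the query $Q_n^{[k]}$. The code is \emph{valid} if, for every $k$, the message $W_k$ can be recovered without error from $F^*$ and $A^{[k]}_{1:N}=(A_1^{[k]},\ldots,A_N^{[k]})$. Its download cost is
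\begin{align}
    D=\max_{k}\frac{1}{L}\sum_{n=1}^N\mathbb{E}\big[\ell_n^{[k]}\big].
\end{align}

\subsection{The Differential Privacy Requirement}

\begin{definition}
Let $\epsilon\geq0$. A code is \emph{$\epsilon$-DP} if, for all servers $n$, queries $q$, and message indices $k,l$,
\begin{align}
    \Pb\big(Q_n^{[k]}=q\big)\geq e^{-\epsilon}\,\Pb\big(Q_n^{[l]}=q\big). \label{eq:dp}
\end{align}
\end{definition}

In \cite{Samy2021,Zhao2025} the requirement is placed on the query and answer together, given the messages. The two forms are equivalent, because the query is independent of the messages and, together with them, determines the answer. As in \cite{Zhao2025}, we call $\epsilon$ the \emph{leakage ratio exponent}.

\section{The Base PIR Code}

We write $\|v\|$ for the Hamming weight of a vector $v$, and $q|k$ for the vector $q$ with its $k$-th entry deleted.

\subsection{TSC Code with Permutation}

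We use the form of the TSC code in \cite{Huang2024,Zhao2025}. Here $\Xc$ is a finite field, $W_m=(W_m[1],\ldots,W_m[N-1])$, and $W_m[0]=0$ by convention. The key is $F^*=(F,\pi)$, where $F\in\Fc=[0:N-1]^{K-1}$ and $\pi:[1:N]\to[0:N-1]$ is a bijection. A \emph{probability allocation} is an arbitrary choice of $K$ distributions $\Pb_1,\ldots,\Pb_K$ for the pair $(F,\pi)$.

The query $Q_n^{[k]}$ is the vector $q\in[0:N-1]^K$ given by
\begin{align}
    q|k=F,\qquad q_1+\cdots+q_K\equiv\pi(n)\pmod N. \label{eq:query}
\end{align}
The answer is the single symbol $\sum_m W_m[q_m]$, except that nothing is returned when $q=0$.

Since $\pi$ is a bijection, \emph{the $N$ queries are exactly the $N$ vectors $q$ with $q|k=F$, each sent once}. Subtracting the answer with $q_k=0$ from the others yields $W_k$, so the code is valid. Also,
\begin{align}
    \sum_{n=1}^N\Pb\big(Q_n^{[k]}=q\big)=\Pb_k(F=q|k). \label{eq:line}
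\end{align}
The user downloads $N-1$ symbols if $F=0$, and $N$ symbols otherwise. Therefore
\begin{align}
    D=1+\frac{1-z}{N-1},\qquad z:=\min_k\Pb_k(F=0). \label{eq:cost}
\end{align}

\subsection{The Reduced TSC Code}

Call $\pi$ \emph{cyclic} if it is one of the $N$ maps $n\mapsto(n+c)\bmod N$. The reduced code of \cite{Zhao2025} gives, for every $k$, probability $p_{\|f\|}$ to each key $(f,\pi)$ with $\pi$ cyclic, and probability zero to all other keys. A cyclic $\pi$ is determined by $\pi(n)$. So for given $k,n,q$, exactly one key with cyclic $\pi$ satisfies \eqref{eq:query}, and in the reduced code
\begin{align}
    \Pb\big(Q_n^{[k]}=q\big)=p_{\|q|k\|},\qquad z=Np_0. \label{eq:reduced}
\end{align}

\subsection{The L-PIR Code of Samy et al.}

The scheme of \cite{Samy2019,Samy2021} corresponds to the reduced code with $p_0=e^{\epsilon}p_1$ and $p_1=\cdots=p_{K-1}$. It has $z=e^{\epsilon}/(e^{\epsilon}+N^{K-1}-1)$, so its cost, labeled UB for upper bound, is
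\begin{align}
    D^{\UB}(\epsilon)=1+\frac{N^{K-1}-1}{(N-1)(e^{\epsilon}+N^{K-1}-1)}. \label{eq:ub}
\end{align}

\section{Main Result}

Put $\alpha=(D-1)(N-1)$. We call $D$ \emph{feasible} if $0<\alpha\leq1-N^{1-K}$; the upper limit is the cost of perfect privacy. For feasible $D$, let $\epsilon^{\TSC}$ be the least exponent at which some allocation for the TSC code has cost at most $D$, and let $\epsilon^{\UB}$ be the least exponent with $D^{\UB}(\epsilon)\leq D$. The first two theorems are those of \cite{Zhao2025}, with a uniqueness statement added to the second.

\begin{theorem}
\label{thm:exp}
For every feasible download cost $D$,
\begin{align}
    \epsilon^{\TSC}&\leq\log(K-1)+\log\frac{N-1}{\alpha}, \label{eq:e1}\\
    \epsilon^{\UB}&\leq(K-1)\log N+\log\frac{1-\alpha}{\alpha}, \label{eq:e2}\\
    \epsilon^{\UB}&\geq(K-2)\log N+\log\frac{1-\alpha}{\alpha}. \label{eq:e3}
\end{align}
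In particular, for fixed $N$ and fixed $1<D<N/(N-1)$, we have $\epsilon^{\TSC}=O(\log K)$ and $\epsilon^{\UB}=\Theta(K)$ as $K\to\infty$.
\end{theorem}

\begin{theorem}
\label{thm:alloc}
Let $\epsilon\geq0$ and $\rho=e^{\epsilon}/(e^{\epsilon}+N-1)$. Among all $\epsilon$-DP probability allocations for the TSC code, the download cost is minimized by the reduced code with
\begin{align}
    p_j=\frac{\rho^{K-1}e^{-j\epsilon}}{N}=\frac{e^{(K-1-j)\epsilon}}{N(e^{\epsilon}+N-1)^{K-1}} \label{eq:pj}
\end{align}
for $j\in[0:K-1]$. The minimum cost is
\begin{align}
    D^{\TSC}(\epsilon)=1+\frac{1-\rho^{K-1}}{N-1}. \label{eq:dtsc}
\end{align}
Moreover, every optimal allocation has $\Pb_k(F=f)=Np_{\|f\|}$ for all $k$ and $f$.
\end{theorem}

The last theorem removes the restriction to the TSC code.

\begin{theorem}
\label{thm:general}
In the model of Section~\ref{sec:prelim}, every valid $\epsilon$-DP code, of any message length $L$, has $D\geq D^{\TSC}(\epsilon)$.
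\end{theorem}

For comparison, the lower bound of \cite{Samy2021} is $\sum_{j=0}^{K-1}(Ne^{\epsilon})^{-j}$. It stays below $Ne^{\epsilon}/(Ne^{\epsilon}-1)$ for all $K$, and so does not force $\epsilon$ to grow with $K$. Theorem~\ref{thm:general} does.

\begin{corollary}
\label{cor:log}
Fix $N$ and $1<D<N/(N-1)$. As $K\to\infty$, the least exponent of a valid code with cost at most $D$, in the model of Section~\ref{sec:prelim}, is $\log K+O(1)$.
\end{corollary}

\section{Proof of Theorem \ref{thm:exp}}

We use Theorem~\ref{thm:alloc}, which is proved in the next section. The costs \eqref{eq:ub} and \eqref{eq:dtsc} are continuous and strictly decreasing in $\epsilon\geq0$, and each ranges over exactly the feasible values. Thus $\epsilon^{\TSC}$ and $\epsilon^{\UB}$ are the points at which these costs equal $D$. At $\epsilon=\epsilon^{\TSC}$,
\begin{align*}
    \alpha=1-\rho^{K-1}\leq(K-1)(1-\rho)\leq(K-1)(N-1)e^{-\epsilon},
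\end{align*}
which is \eqref{eq:e1}. At $\epsilon=\epsilon^{\UB}$, we get $e^{\epsilon}=\frac{1-\alpha}{\alpha}(N^{K-1}-1)$, and \eqref{eq:e2} and \eqref{eq:e3} follow from $N^{K-2}\leq N^{K-1}-1\leq N^{K-1}$. A fixed $D$ with $0<\alpha<1$ is feasible for all large $K$, which gives the last assertion. \hfill$\square$

\section{Proof of Theorem \ref{thm:alloc}}
\label{sec:proof2}

By \eqref{eq:cost}, we must show that the largest possible value of $z$ is $\rho^{K-1}$. Both directions use the identity
\begin{align}
    \sum_{f\in\Fc}e^{-\epsilon\|f\|}=\big(1+(N-1)e^{-\epsilon}\big)^{K-1}=\rho^{-(K-1)}. \label{eq:sum}
\end{align}

\subsection{Feasibility of the Reduced Code}

By \eqref{eq:sum}, the probabilities \eqref{eq:pj} sum to one over the keys with cyclic $\pi$. For a fixed query $q$, the weight $\|q|k\|$ is $\|q\|$ or $\|q\|-1$, whatever $k$ is. By \eqref{eq:reduced}, changing $k$ therefore changes $\Pb(Q_n^{[k]}=q)$ by a factor of at most $e^{\epsilon}$. So the code is $\epsilon$-DP, and it has $z=Np_0=\rho^{K-1}$.

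\subsection{Optimality among All Allocations}

Take any $\epsilon$-DP allocation. Summing \eqref{eq:dp} over the servers and using \eqref{eq:line} gives, for all $q,k,l$,
\begin{align}
    \Pb_k(F=q|k)\geq e^{-\epsilon}\,\Pb_l(F=q|l). \label{eq:step}
\end{align}
We claim that
\begin{align}
    \Pb_k(F=f)\geq z\,e^{-\epsilon\|f\|}\quad\text{for all $k$ and $f$}, \label{eq:claim}
\end{align}
and use induction on $\|f\|$. For $f=0$ this is the definition of $z$. For $f\neq0$, let $q$ be the vector with $q|k=f$ and $q_k=0$, and choose $l$ with $q_l\neq0$. Then $q|l$ has weight $\|f\|-1$, so \eqref{eq:step} and the induction hypothesis for message $l$ give
\begin{align*}
    \Pb_k(F=f)\geq e^{-\epsilon}\,\Pb_l(F=q|l)\geq z\,e^{-\epsilon\|f\|}.
\end{align*}
Summing \eqref{eq:claim} over $f$ yields $1\geq z\rho^{-(K-1)}$, as required. If $z=\rho^{K-1}$, the two sums are equal, so \eqref{eq:claim} is an equality for all $k$ and $f$. This is the uniqueness statement. \hfill$\square$

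\smallskip
As an illustration, for $N=K=3$ the queries $021$ and $001$ produce the chain
\begin{align*}
    \Pb_1(F=21)\geq e^{-\epsilon}\,\Pb_2(F=01)\geq e^{-2\epsilon}\,\Pb_3(F=00).
\end{align*}
The chain ends at a different message from the one where it starts. This does no harm, because $z$ is a minimum over all messages, and it is the reason that no symmetrization is needed.

\section{Proof of Theorem \ref{thm:general}}
\label{sec:proof3}

A general code has no Hamming weight on which to induct, so we condition on one message at a time instead. For $S\subseteq[1:K]$, define
\begin{align}
    T_k(S)&=\sum_{n}H\big(A_n^{[k]}\,\big|\,F^*,W_S\big)\notag\\
    &=\sum_{n,q}\Pb\big(Q_n^{[k]}=q\big)\,H\big(A_n^{(q)}\,\big|\,W_S\big), \label{eq:T}\\
    z_k(S)&=N-(N-1)\,T_k(S)/L. \label{eq:zk}
\end{align}
The two forms of $T_k(S)$ agree because the key is independent of the messages. In the TSC code, $z_k(\emptyset)=\Pb_k(F=0)$.

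\subsection{Decoding and Privacy Inequalities}

Let $l\notin S$ and $S'=S\cup\{l\}$. The user recovers $W_l$ from $F^*$ and $A_{1:N}^{[l]}$, and $W_l$ is independent of $(F^*,W_S)$. Hence
\begin{align}
    T_l(S)&\geq H\big(A_{1:N}^{[l]}\,\big|\,F^*,W_S\big)\notag\\
    &=L+H\big(A_{1:N}^{[l]}\,\big|\,F^*,W_{S'}\big)\notag\\
    &\geq L+T_l(S')/N, \label{eq:dec}
\end{align}
where the last step holds because the joint entropy of $N$ variables is at least the average of their entropies. Rearranging,
\begin{align}
    T_l(S)-T_l(S')\geq NL-(N-1)T_l(S)=L\,z_l(S). \label{eq:dec2}
\end{align}

For any $k$, \eqref{eq:T} gives
\begin{align*}
    T_k(S)-T_k(S')=\sum_{n,q}\Pb\big(Q_n^{[k]}=q\big)\,I\big(A_n^{(q)};W_l\,\big|\,W_S\big).
\end{align*}
The mutual informations are nonnegative and do not depend on $k$. Applying \eqref{eq:dp} to each term, and then \eqref{eq:dec2}, we obtain
\begin{align*}
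    T_k(S)-T_k(S')\geq e^{-\epsilon}\big(T_l(S)-T_l(S')\big)\geq e^{-\epsilon}L\,z_l(S).
\end{align*}
By \eqref{eq:zk}, this reads
\begin{align}
    z_k(S')\geq z_k(S)+(N-1)e^{-\epsilon}z_l(S). \label{eq:rec}
\end{align}

\subsection{Solving the Recursion}

For $j\in[0:K-1]$, let $y_j=\min_{k>j}z_k([1:j])$, where $[1:0]=\emptyset$. For $j\geq1$, apply \eqref{eq:rec} with $S=[1:j-1]$, $l=j$, and each $k>j$. Both $z_k(S)$ and $z_l(S)$ are at least $y_{j-1}$, so
\begin{align*}
    y_j\geq\big(1+(N-1)e^{-\epsilon}\big)\,y_{j-1}=y_{j-1}/\rho.
\end{align*}
By \eqref{eq:dec}, $T_K([1:K-1])\geq L$, that is, $y_{K-1}\leq1$. Hence $y_0\leq\rho^{K-1}$. On the other hand, $H(A_n^{(q)})\leq\ell_n^{(q)}$ gives $T_k(\emptyset)\leq LD$ for every $k$. Therefore
\begin{align*}
    N-(N-1)D\leq y_0\leq\rho^{K-1},
\end{align*}
which says that $D\geq D^{\TSC}(\epsilon)$. \hfill$\square$

\begin{proof}[Proof of Corollary~\ref{cor:log}]
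For large $K$ the cost $D$ is feasible, and by Theorems~\ref{thm:alloc} and~\ref{thm:general} the least exponent is $\epsilon^{\TSC}$. Solving $\rho^{K-1}=1-\alpha$ gives
\begin{align*}
    e^{\epsilon^{\TSC}}=\frac{N-1}{(1-\alpha)^{-1/(K-1)}-1}\sim\frac{(N-1)K}{\log\frac{1}{1-\alpha}}
\end{align*}
as $K\to\infty$.
\end{proof}

\section{Conclusion}

The layered allocation of Zhao et al.\ is forced by a single inequality: each nonzero symbol of the key can lower its probability by at most a factor $e^{\epsilon}$, measured from the least probability of a direct download. An entropy recursion with the same ratio shows that no one-round, zero-error code with query-determined answer lengths downloads less from replicated, non-colluding servers. Colluding servers and approximate differential privacy are not treated here, and are natural settings in which to try these arguments.

\end{document}
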